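# Nearly Optimal Width for Optimizing Deep Linear Networks from Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization allows gradient descent to train a deep linear network at a hidden width that does not grow with the depth. The known sufficient width, due to Hu, Xiao and Pennington, depends heavily on the data. For targets of bounded norm it is of order $\tilde r\kappa^2d_y$, where $\tilde r$ and $\kappa$ are the stable rank and the condition number of the inputs and $d_y$ is the output dimension. We prove that, for inputs of rank $r$, a width of order $(r+d_y)\Lambda^3$ suffices, where $\Lambda$ grows like $\min\{\log r,\log\log\kappa\}$. The initialization, the learning rate and the $O(\kappa\log(1/\varepsilon))$ iteration count are unchanged. In particular, a width nearly linear in the input and output dimensions works for every depth and every condition number. We also prove lower bounds that match our condition up to the factor $\Lambda^3$.

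## 1 Introduction

Convergence guarantees for randomly initialized neural networks usually require wide hidden layers. It is often unclear how much of this width is needed by gradient descent and how much only by the analysis. Deep linear networks are the simplest non-convex models in which the question can be studied at arbitrary depth.

For these networks the role of depth is well understood. Hu, Xiao and Pennington (2020) showed that Gaussian initialization needs a width nearly linear in the depth, while orthogonal initialization succeeds at any depth once the width $m$ satisfies
$$m\ge C\,\tilde r\kappa^2\big(d_y(1+\|W^*\|^2)+\log(r/\delta)\big).\tag{1}$$
Here $W^*$ is a least-squares solution and $\delta$ is the failure probability. The role of the data is less well understood. The right side of (1) is unbounded even in fixed dimension. For whitened inputs it still contains the product $rd_y$.

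In this work, we replace (1) by
$$m\ge C\Lambda^3\big(r+d_y(1+\|W^*\|^2)+\log(1/\delta)\big),\qquad \Lambda=1+\log_2\min\{r,\,2+\log_2\kappa\}.$$
The product of dimensions becomes a sum. The polynomial in $\kappa$ becomes a doubly logarithmic factor, which is moreover bounded in terms of $r$ alone. We also show that the expression in parentheses cannot be improved by more than a constant factor.

The earlier proof bounds the movement of the weights by adding up Frobenius norms of gradients, all estimated at the slowest rate of decay. This loses factors of both the dimension and $\kappa$. We instead introduce a norm on the whole sequence of gradients. It controls their partial sums in spectral norm, and it exploits the fact that different eigenspaces of the data are learned at different times. In this norm, the gradients of linear regression are bounded by a constant times the initial error, and the effect of the non-convex parametrization is a small perturbation.

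Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 gives the convergence theorem and Section 5 the lower bounds. The longer proofs are in the appendices.

## 2 Related Work

**Wide deep linear networks.** Du and Hu (2019) proved linear convergence from Gaussian initialization at width $\tilde\Omega(Lr\kappa^3d_y)$, where $L$ is the depth. The work closest to ours is Hu et al. (2020), whose setting we adopt. Wang et al. (2021) proved acceleration by momentum in that setting, and use (1) for plain gradient descent. Zhao and Xu (2024) showed that sufficiently wide networks follow the trajectory of the underlying convex problem. Zou et al. (2020) obtained width $\tilde\Omega(d_yr\kappa^2)$ for linear residual networks with frozen Gaussian outer layers. To our knowledge, (1) has remained the best condition for random orthogonal initialization at general depth.

**Narrow networks in other settings.** Smaller widths are known under special initializations. Zou et al. (2020) reach width $d_x+d_y$ with designed, frozen outer layers whose scale grows with the ill-conditioning of the data. For whitened data, Arora et al. (2019) assume balancedness and a small initial loss, and Wu et al. (2019) use a deterministic initialization and $O(L^3\log(1/\varepsilon))$ iterations.

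Conservation laws give rates for gradient flow under imbalance or margin conditions (Min et al., 2023), and for gradient descent on two layers (Xu et al., 2023). For two layers, Zhang and Peyré (2026) obtain a width linear in the dimension, for gradient flow and for sufficiently small steps. Their extension to deep residual networks assumes a spectral-norm bound along the training path. Proving such a bound, for the architecture considered here, is our main task.

**Techniques.** The three-part induction and the expansion of products around the initial weights follow Du and Hu (2019) and Hu et al. (2020). Separation of time scales underlies the path-length bounds for quadratics of Gupta et al. (2021). We also borrow several tools from analysis:

- row and column square functions (Lust-Piquard and Pisier, 1991);
- variation norms, as in Young integration;
- the Rademacher–Menshov bisection argument, and the logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970);
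- the Fourier approach to maximal regularity (de Simon, 1964).

The versions we need are proved below.

## 3 Preliminaries

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a universal constant that may change between occurrences. Numbered constants are universal and fixed.

For a countable family $c=(c_\nu)$ of matrices of one size, let
$$\|c\|_{\rm row}^2=\sup_{\|x\|=1}\sum_\nu\|x^\top c_\nu\|^2,\qquad \|c\|_{\rm col}^2=\sup_{\|y\|=1}\sum_\nu\|c_\nu y\|^2,\qquad \|c\|_{\rm rc}=\max\{\|c\|_{\rm row},\|c\|_{\rm col}\}.$$
The row and column norms are the spectral norms of the horizontal and vertical concatenations of the family.

Sequences are indexed by $t=0,1,\dots$, and are multiplied and transposed termwise. We put $Z^+_t=Z_{t+1}$ and $\Delta Z=Z^+-Z$. An *interval* is a finite set $[u,v)$ of consecutive times, and $g(J)=\sum_{t\in J}g_t$. The truncation $g^{[T]}$ equals $g_t$ for $t<T$ and is zero afterwards.

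### 3.2 Problem Setup

The inputs and labels are the columns of $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$, with $X\neq0$. The network has depth $L\ge2$ and hidden width $m\ge\max\{d_x,d_y\}$. Its weights are $W_1\in\mathbb R^{m\times d_x}$, $W_2,\dots,W_{L-1}\in\mathbb R^{m\times m}$ and $W_L\in\mathbb R^{d_y\times m}$. We abbreviate $W_{j:i}=W_j\cdots W_i$, with empty products equal to the identity, and likewise for other letters. The objective and the algorithm are
$$\ell=\tfrac12\|\alpha W_{L:1}X-Y\|_F^2,\qquad \alpha=(m^{L-1}d_y)^{-1/2},\qquad W_i(t+1)=W_i(t)-\eta\frac{\partial\ell}{\partial W_i}(t).$$
Under *orthogonal initialization*, the matrices $W_i(0)/\sqrt m$ are independent and uniformly distributed, subject to having orthonormal columns for $i<L$ and orthonormal rows for $i=L$.

Let $W^*$ minimize $\frac12\|WX-Y\|_F^2$, and let $\ell^*$ be the minimum value. Set $r=\operatorname{rank}X$, $\tilde r=\|X\|_F^2/\|X\|^2$ and $\kappa=\|X\|^2/\lambda_r(X^\top X)$, where $\lambda_r$ is the $r$-th largest eigenvalue.

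## 4 Efficient Convergence at Nearly Linear Width

This section contains our main result. Define
$$m_0=r+d_y(1+\|W^*\|^2)+\log(1/\delta),\qquad N=\min\{r,\,2+\log_2\kappa\},\qquad\Lambda=1+\log_2N.$$

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$, let $0<\eta\le\frac{d_y}{2L\|X\|^2}$, and suppose*
$$m\ge C\Lambda^3m_0\quad\text{and}\quad m\ge d_x.\tag{2}$$
*Then, with probability at least $1-\delta$ over the orthogonal initialization, for all $t\ge0$ and $1\le i\le L$,*
$$\ell(t)-\ell^*\le\big(1-\eta L\lambda_r(X^\top X)/d_y\big)^t\,(\ell(0)-\ell^*),\tag{3}$$
$$\|W_i(t)-W_i(0)\|\le O(\sqrt{m_0})/L\le\sqrt m/(100L).\tag{4}$$

The range of learning rates and the requirement $m\ge d_x$ are those of Theorem 4.1 in Hu et al. (2020). At the largest learning rate, the contraction factor in (3) is $1-1/(2\kappa)$. By (4), the singular values of $W_{j:i}(t)$, for $(i,j)\ne(1,L)$, stay within 2% of their initial values throughout training.

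Condition (2) is never more demanding than (1), up to a constant. Indeed, $\tilde r\kappa\ge r$, so the right side of (1) is $\Omega(\kappa m_0)$, while $\Lambda^3=O(\kappa)$. The table compares the two conditions when $d_x=d_y=r=d$, $\|W^*\|=O(1)$ and $\delta$ is constant.

| Spectrum of $XX^\top$ | Condition (1) | Condition (2) |
|---|---|---|
| flat | $d^2$ | $d$ |
| $\lambda_j=j^{-2}$ | $d^5$ | $d(\log\log d)^3$ |
| arbitrary | unbounded | at most $d\log^3d$ |

### 4.1 Proof of Theorem 4.1

We first normalize the dynamics. Write $XX^\top=U\Sigma U^\top$, where $U\in\mathbb R^{d_x\times r}$ has orthonormal columns and $\Sigma$ is diagonal and positive definite. Let
$$A_1=\frac{W_1U}{\sqrt m},\qquad A_i=\frac{W_i}{\sqrt m}\ \ (i\ge2),\qquad O_i=A_i(0),\qquad A^*=\sqrt{\frac{d_y}m}\,W^*U,$$
$$S=\frac{\eta L}{d_y}\Sigma,\qquad Q=I-S,\qquad E_t=A_{L:1}(t)-A^*,\qquad G_t=E_tS.$$
Then $0\prec S\preceq\frac12I$. The normal equations $(W^*X-Y)X^\top=0$ give
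$$\ell(t)-\ell^*=\frac m{2d_y}\|E_t\Sigma^{1/2}\|_F^2,\qquad \Delta A_i=-\frac1LA_{L:i+1}^\top\,G\,A_{i-1:1}^\top.\tag{5}$$
The rows of each update to $W_1$ lie in the range of $U$. Hence $\|W_i(t)-W_i(0)\|=\sqrt m\,\|A_i(t)-O_i\|$ for every $i$.

The telescoping identity $\Delta (A_{L:1})=\sum_iA^+_{L:i+1}(\Delta A_i)A_{i-1:1}$ yields the exact recursion
$$E_{t+1}=E_tQ+f_t,\qquad f=\frac1L\sum_{i=1}^L\Big(G-A^+_{L:i+1}A_{L:i+1}^\top\,G\,A_{i-1:1}^\top A_{i-1:1}\Big).\tag{6}$$
With $f=0$ this would be gradient descent for linear regression. Randomness enters only through the following lemma.

**Lemma 4.2.** *With probability at least $1-\delta$, we have $\|O_{L:1}\|+\|A^*\|\le C\sqrt{m_0/m}$.*

Next we construct the norm in which $f$ is small. For $b\ge1$, let $\mu_b=2^{-b}$ and let $\Pi_b$ be the spectral projection of $S$ for $(\mu_b/2,\mu_b]$. The set $\mathcal E=\{b:\Pi_b\ne0\}$ has at most $N$ elements. Define the decreasing weights
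$$\rho_t=\sum_{b\in\mathcal E}\frac{\mu_b}{(1+\mu_bt)^2}.$$
They satisfy
$$\sum_t\rho_t\le2N,\qquad\rho_t\le\frac8{t+1},\qquad\rho_s\le\Big(\frac{t+1}{s+1}\Big)^2\rho_t\quad(s\le t).\tag{7}$$
For the first bound, comparison with an integral shows that each $b$ contributes at most $\mu_b+1$. For the second, $\rho_0\le1$, and for $t\ge1$ the terms with $\mu_b\le1/t$ and those with $\mu_b>1/t$ each sum to at most $2/t$. The third holds term by term.

For a matrix sequence $g$, define
$$\|g\|_V=\sup_{\mathcal J}\big\|(g(J))_{J\in\mathcal J}\big\|_{\rm rc},\qquad\|g\|_\rho=\big\|(\rho_t^{-1/2}g_t)_t\big\|_{\rm rc},\qquad\|g\|_*=\max\{\|g\|_V,\|g\|_\rho\},$$
where $\mathcal J$ ranges over finite families of disjoint intervals. These norms are invariant under transposition and do not increase under truncation. Every partial sum obeys $\|g(J)\|\le\|g\|_*$. By Cauchy–Schwarz, any family $\mathcal J$ of disjoint intervals satisfies
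$$\big\|(g(J))_{J\in\mathcal J}\big\|_{\rm rc}\le\sup_{J\in\mathcal J}\sqrt{\rho(J)}\;\|g\|_\rho.\tag{8}$$

Let $\|Z\|_{\mathcal M}$ be the least $M$ such that $\|Zg\|_*\le M\|g\|_*$ and $\|g'Z\|_*\le M\|g'\|_*$ for all sequences $g,g'$ of compatible sizes. This *multiplier norm* is submultiplicative and invariant under transposition. For a constant sequence it is the spectral norm. Testing on sequences supported at one time gives $\sup_t\|Z_t\|\le\|Z\|_{\mathcal M}$.

The next two lemmas are the core of the proof. The first controls multiplication by time-varying weights. The second controls the linear part of (6).

**Lemma 4.3.** *There is $C_1\ge1$ such that every matrix sequence with $Z_0=0$ satisfies*
$$\max\{\|Z\|_{\mathcal M},\|Z^+\|_{\mathcal M}\}\le C_1\Lambda\|\Delta Z\|_*.$$

**Lemma 4.4.** *There is $C_2\ge1$ such that, for any $E_0$ and any sequence $f$, the solution of $E_{t+1}=E_tQ+f_t$ satisfies*
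$$\|ES\|_*\le C_2\big(\|E_0\|+\Lambda\|f\|_*\big).$$

We now condition on the event of Lemma 4.2. Put $\epsilon=C_3\sqrt{m_0/m}$, with $C_3$ chosen so that
$$\|O_{L:1}\|+\|A^*\|\le\epsilon/(2C_2),$$
and put $\theta=2C_1\Lambda\epsilon$. If the constant in (2) is large enough, then
$$\theta\le0.01,\qquad42\,C_2\Lambda\theta^2\le1.\tag{9}$$
We establish three properties by induction on $T$:

- $\mathcal A(T)$: $\|G^{[T]}\|_*\le\epsilon$.
- $\mathcal B(T)$: $\|(\Delta A_i)^{[T]}\|_*\le2\epsilon/L$ for all $i$.
- $\mathcal C(T)$: $\|f^{[T]}\|_*\le21\theta^2\epsilon$, and $\|f_t\|_F\le0.1\|G_t\|_F$ for all $t<T$.

They are trivial for $T=0$. The induction step consists of the following claims.

**Claim 4.5.** $\mathcal A(T),\mathcal B(T)\Longrightarrow\mathcal C(T)$.

**Claim 4.6.** $\mathcal C(T)\Longrightarrow\mathcal A(T+1)$.

**Claim 4.7.** $\mathcal A(T+1),\mathcal B(T)\Longrightarrow\mathcal B(T+1)$.

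Appendix A proves the lemmas and the claims. Property $\mathcal B(t)$ gives $\|A_i(t)-O_i\|\le2\epsilon/L$, which is (4) because $2\epsilon\le\theta\le0.01$. Since $E_{t+1}=E_t-G_t+f_t$, property $\mathcal C(t+1)$ gives
$$\begin{aligned}\|E_{t+1}S^{1/2}\|_F^2-\|E_tS^{1/2}\|_F^2&=-2\langle G_t,G_t-f_t\rangle+\|(G_t-f_t)S^{1/2}\|_F^2\\&\le\big(-1.8+\tfrac12\cdot1.1^2\big)\|G_t\|_F^2\\&\le-\lambda_{\min}(S)\,\|E_tS^{1/2}\|_F^2.\end{aligned}$$
Together with (5), this proves (3). ∎

## 5 Necessity of Linear Width

We now show that $m_0$ is the right scale. Part (a) concerns the two conclusions of Theorem 4.1 together, for every dataset and depth. Part (b) concerns the convergence rate alone.

**Theorem 5.1.** *Consider orthogonal initialization, and let $W^*$ be the least-squares solution of minimum Frobenius norm.*

*(a) Let $X,Y$ and $L\ge2$ be arbitrary. Suppose that, with probability at least $1-\delta$, some global minimizer satisfies $\|W_i-W_i(0)\|\le\sqrt m/(10L)$ for all $i$. Then $m\ge m_0/6$.*

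*(b) Let $L=2$, let $X$ be a single unit vector, and let $\eta=d_y/4$. Consider the event that $\ell(t)>(3/4)^t\ell(0)$ for some $t$. Its probability is at least $1/2$ if $m\le d_y\|W^*\|^2/200$, and at least $e^{-Cm}$ if $W^*=0$.*

If (3) and (4) hold, every limit point of the iterates is a minimizer as in (a). Hence (2) is optimal for these conclusions on every instance, up to a factor $O(\Lambda^3)$.

In (b) we have $\ell^*=0$, the learning rate is the largest one allowed in Theorem 4.1, and $3/4$ is the contraction factor stated by Hu et al. (2020). Recall also that the initialization itself requires $m\ge(r+d_y)/2$. So any sufficient width for that rate, expressed in terms of $r,\kappa,d_y,\delta$ and a bound on $\|W^*\|$, and nondecreasing in $r$ and $\kappa$, is $\Omega(m_0)$ when $\delta<1/2$.

### 5.1 Proof of Theorem 5.1

Let $\xi$ be the $(1,1)$ entry of $O_{L:1}$. It is distributed as one coordinate of a uniform unit vector in $\mathbb R^m$. For $0<s\le1$, the unit sphere is covered by at most $(3/s)^m$ balls of radius $s$ centered on it. Therefore
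$$\Pr[\xi\ge1-s^2/2]\ge(s/3)^m.\tag{10}$$

A minimizer as in (a) has $A_{L:1}=A^*$ and $\|A_i-O_i\|\le1/(10L)$. Expanding the product gives
$$\|A^*-O_{L:1}\|\le e^{0.1}-1<1/8.\tag{11}$$
This event has positive probability, so $\|A^*\|\le9/8$. Since $\|W^*U\|=\|W^*\|$ for the minimum-norm solution, we get $d_y\|W^*\|^2\le2m$.

Depending on the sign of $A^*_{11}$, one of the events $\xi\ge1/2$ and $\xi\le-1/2$ excludes (11). By symmetry and (10) with $s=1$, we have $\delta\ge3^{-m}$, so $\log(1/\delta)\le2m$. Adding $r+d_y\le2m$ proves (a).

Part (b) is a direct computation, given in Appendix B. ∎

## 6 Conclusion

From orthogonal initialization, gradient descent trains a linear network of any depth at the rate of linear regression, with a width nearly linear in the input and output dimensions. Ill-conditioning of the data costs at most a factor $\Lambda^3$ in width, where $\Lambda$ grows like $\min\{\log r,\log\log\kappa\}$. The upper and lower bounds match up to a constant when $r$ or $\kappa$ is bounded. We do not know whether the factor $\Lambda^3$ can be removed in general.

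## Appendix A: Proofs for Section 4

### A.1 Proof of Lemma 4.2

By definition, $\|A^*\|\le\sqrt{m_0/m}$. Fix unit vectors $x\in\mathbb R^{d_y}$ and $y\in\mathbb R^r$. The vector $O_L^\top x$ is uniform on the sphere and independent of the unit vector $O_{L-1:1}y$. The standard spherical cap bound gives
$$\Pr[|x^\top O_{L:1}y|>s]\le2e^{-ms^2/2}.$$
Take $\frac14$-nets of the two spheres, of sizes at most $9^{d_y}$ and $9^r$. Then $\|O_{L:1}\|$ is at most twice the maximum of $|x^\top O_{L:1}y|$ over the nets. A union bound with $s^2=\frac2m\big((r+d_y)\log9+\log(2/\delta)\big)$ finishes the proof. ∎

### A.2 Proof of Lemma 4.3

**Step sequences.** Suppose that $F_t=c_\nu$ for $t\in J_\nu$, and $F_t=0$ elsewhere, where the $J_\nu$ are disjoint, possibly infinite, sets of consecutive times. We show that
$$\|F\|_{\mathcal M}\le2\|c\|_{\rm rc}.\tag{12}$$
By transposition it suffices to treat left multiplication. Normalize $\|c\|_{\rm row}=1$.

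For unit vectors $x,y$,
$$\sum_t\frac{\|F_tg_ty\|^2}{\rho_t}\le\|g\|_\rho^2,\qquad\sum_t\frac{\|x^\top F_tg_t\|^2}{\rho_t}\le\sum_\nu\|x^\top c_\nu\|^2\|g\|_\rho^2\le\|g\|_\rho^2.$$
Thus $\|Fg\|_\rho\le\|g\|_\rho$.

Now let $\mathcal K$ be a finite family of disjoint nonempty intervals. For $K\in\mathcal K$ we have $(Fg)(K)=\sum_\nu c_\nu\,g(J_\nu\cap K)$. The intersections are disjoint intervals, so
$$\sum_K\|(Fg)(K)y\|^2\le\sum_{K,\nu}\|g(J_\nu\cap K)y\|^2\le\|g\|_V^2.$$
This bounds the column norm of $((Fg)(K))_K$.

Its row norm is at most the spectral norm of the block matrix $[g(J_\nu\cap K)]_{\nu,K}$. Split this matrix in two according to whether $\min K\in J_\nu$. The first part has at most one nonzero block in each block column. It is therefore a direct sum of block rows, each of norm at most $\|g\|_V$. In the second part, a nonzero block forces $\min J_\nu\in K$, so there is at most one in each block row. That part is a direct sum of block columns, each of norm at most $\|g\|_V$. This proves (12).

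**Bisection.** Let $z=\Delta Z$. The points $\pi_t=\rho([0,t))$ are strictly increasing and lie in $[0,2N)$. At level $j\ge0$, divide $[0,2N)$ into $2^j$ equal half-open cells. For a cell $\omega$, let $\omega^-$ and $\omega^+$ be the sets of times $t$ with $\pi_t$ in its left and right half. Keep only the cells for which both sets are nonempty. For such a cell, $\omega^-=[u,v)$ with $v\in\omega^+$, and hence
$$\rho(\omega^-)=\pi_v-\pi_u\le2N2^{-j}.$$

Let $F^{(j)}$ be the step sequence equal to $z(\omega^-)$ on $\omega^+$, for each retained cell of level $j$. Every pair $s<t$ lies in $\omega^-\times\omega^+$ for exactly one cell among all levels. Therefore $Z=\sum_jF^{(j)}$, and this sum is finite at each time. By (12), the definition of $\|\cdot\|_V$, and (8),
$$\|Z\|_{\mathcal M}\le2\sum_{j\ge0}\min\big\{1,\sqrt{2N2^{-j}}\big\}\|z\|_*\le C\Lambda\|z\|_*.$$
Finally, $Z^+=Z+z$, and (12) applied to singletons gives $\|z\|_{\mathcal M}\le2\|z\|_V$. ∎

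### A.3 Proof of Lemma 4.4

We begin with an estimate that does not involve the weights $\rho_t$.

**Lemma A.1.** *Let $(\phi^{(k)}_t)_{k,t}$ be a family of $d_y\times r$ matrices, and let $\psi_t^{(k)}=\sum_{s<t}\phi_s^{(k)}SQ^{t-1-s}$. Then $\|\psi\|_{\rm rc}\le C\Lambda\|\phi\|_{\rm rc}$, where the norms are taken over both indices.*

*Proof.* Assume $\|\phi\|_{\rm rc}<\infty$, and extend all sequences by zero to negative times. For $0<\lambda\le\frac12$, let $K_\lambda$ be convolution in $t$ with the probability distribution $\lambda(1-\lambda)^{t-1}$, $t\ge1$. It is a contraction on $\ell^2(\mathbb Z)$. For each coordinate vector $e_i$ we have $\psi e_i=K_{S_{ii}}(\phi e_i)$. Multiplying by $x^\top$ and summing squares over $i,k,t$ gives $\|\psi\|_{\rm row}\le\|\phi\|_{\rm row}$.

For the column norm, define operators from $\mathbb C^r$ to the Hilbert space of square-summable families by $\Phi y=(\phi_t^{(k)}y)_{k,t}$ and $\Psi y=(\psi_t^{(k)}y)_{k,t}$. We must show that $\|\Psi\|\le C\Lambda\|\Phi\|$.

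Take the Fourier transform in $t$, and write $\zeta=e^{\mathrm i\vartheta}-1$ at frequency $\vartheta$. The symbol of $K_\lambda$ is
$$\hat K_\lambda=\frac{\lambda}{\zeta+\lambda},\qquad\text{where}\quad|\zeta+\lambda|^2=\lambda^2+(1-\lambda)|\zeta|^2\ge\lambda^2+\tfrac12|\zeta|^2.$$
For $a\ge0$, let $P_a$ be the orthogonal projection onto the frequencies with $2^{-a}<|\zeta|\le2^{1-a}$. At these frequencies, for $\lambda\in[\mu_b/2,\mu_b]$,
$$|\hat K_\lambda-\mathbf 1_{a\ge b}|+|\lambda\partial_\lambda\hat K_\lambda|\le C2^{-|a-b|}.\tag{13}$$
Here we used $1-\hat K_\lambda=\zeta/(\zeta+\lambda)$ and $\lambda\partial_\lambda\hat K_\lambda=\lambda\zeta/(\zeta+\lambda)^2$.

Checking on coordinate vectors shows that
$$\Psi\Pi_b=K_{\mu_b}\Phi\Pi_b-\int_{\mu_b/2}^{\mu_b}(\partial_\lambda K_\lambda)\,\Phi\,\Pi_b\,\mathbf 1_{(0,\lambda]}(S)\,d\lambda.$$
Put $\Psi_0=\sum_{b\in\mathcal E}\sum_{a\ge b}P_a\Phi\Pi_b$. By (13),
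$$\|P_a(\Psi-\Psi_0)\Pi_b\|\le C2^{-|a-b|}\|\Phi\|.$$
The blocks with a fixed value of $a-b$ form a direct sum. Summing over this value gives $\|\Psi-\Psi_0\|\le C\|\Phi\|$.

List $\mathcal E$ as $b_1<\dots<b_q$, let $b_{q+1}=\infty$, and set $P'_l=\sum_{b_l\le a<b_{l+1}}P_a$. Then $\Psi_0=\sum_{l\ge l'}P_l'\Phi\Pi_{b_{l'}}$. Repeated bisection of $\{1,\dots,q\}$ splits this triangle into its diagonal and $\lceil\log_2q\rceil$ layers. Each piece is a direct sum of compressions of $\Phi$, so it has norm at most $\|\Phi\|$. Since $q\le N$, we obtain $\|\Psi_0\|\le C\Lambda\|\Phi\|$. ∎

We turn to Lemma 4.4. For $b\in\mathcal E$ and $\mu=\mu_b$, we will use
$$\|SQ^t\Pi_b\|\le\mu e^{-\mu t/2},\qquad\rho_t^{-1/2}\le\mu^{-1/2}(1+\mu t).\tag{14}$$
Divide time into the blocks $J_k=[\tau_k,\tau_{k+1})$, where $\tau_k=2^k-1$ and $k\ge0$. By (7), $\rho(J_k)\le8$.

**Step 1: reductions.** The matrices $p_t=SQ^t$ are diagonal and nonnegative, and they sum to $I$. Hence $\|p\|_V\le1$. By (14),
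$$\|p\|_\rho^2\le\max_{b\in\mathcal E}\sum_t\mu_b(1+\mu_bt)^2e^{-\mu_bt}\le C.$$
Thus the contribution $E_0p$ of the initial value has norm at most $C\|E_0\|$. By linearity we may assume that $E_0=0$ and $\|f\|_*=1$. We must show that $G=ES$ satisfies $\|G\|_*\le C\Lambda$.

Let $R_t=f([0,t))$, $\tilde R_t=R_tQ^t$ and $H=E-\tilde R$. Lemma 4.3 bounds the multiplier norms of $R$ and of $(Q^{t+1})_t$ by $C\Lambda$. Since $(\Delta\tilde R)_t=f_tQ^{t+1}-R_tp_t$, we get
$$\|Rp\|_*+\|\Delta\tilde R\|_*\le C\Lambda.\tag{15}$$
Also, $E_t=\sum_{s<t}f_sQ^{t-1-s}$ and $Q^{t-1-s}-Q^t=\sum_{u=0}^sSQ^{t-1-u}$. Therefore
$$H_t=\sum_{u<t}f([u,t))\,SQ^{t-1-u}.\tag{16}$$

**Step 2: localization of $H$.** For a unit vector $x$, define $w_b(x)\ge0$ by
$$w_b(x)^2=\sum_t\frac{\|x^\top f_t\Pi_b\|^2}{\rho_t}.$$
Then $\sum_bw_b(x)^2\le1$, and $\|x^\top f(J)\Pi_b\|\le w_b(x)\sqrt{\rho(J)}$ for every interval $J$. Using (14), (16) and $\rho([u,t))\le8(t-u)/(u+1)$, we obtain for $t\ge1$
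$$\|x^\top H_t\Pi_b\|\le Cw_b(x)\sum_{u<t}\sqrt{\frac{t-u}{u+1}}\;\mu e^{-\mu(t-u)/2}.$$
The terms with $u<t/2$ sum to at most $C\mu te^{-\mu t/4}$. The others sum to at most
$$Ct^{-1/2}\sum_{v=1}^t\sqrt v\,\mu e^{-\mu v/2}\le C\min\{\mu t,(\mu t)^{-1/2}\}.$$
Since $H_0=0$, it follows that
$$\|x^\top H_t\Pi_b\|\le C2^{-|k-b|/2}w_b(x)\qquad(t\in J_k).\tag{17}$$

Bounds of this shape control both square functions. Suppose that numbers $\gamma_t\ge0$ satisfy $\sum_{t\in J_k}\gamma_t^2\le1$ for every $k$. Then
$$\|x^\top z_t\Pi_b\|\le\gamma_t2^{-|k-b|/2}w_b(x)\ \text{ for all }x,\,b,\,k,\ t\in J_k\quad\Longrightarrow\quad\|z\|_{\rm rc}\le C.\tag{18}$$
For the row norm, $\sum_t\|x^\top z_t\|^2\le\sum_bw_b(x)^2\sum_k2^{-|k-b|}\le3$. For the column norm, the hypothesis gives $\|z_t\Pi_b\|\le\gamma_t2^{-|k-b|/2}$, and Young's convolution inequality gives
$$\sum_t\|z_ty\|^2\le\sum_k\Big(\sum_b2^{-|k-b|/2}\|\Pi_by\|\Big)^2\le C\|y\|^2.$$
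In particular, (17) and (18), with $\gamma$ the indicator of the times $\tau_k$, yield
$$\|(H_{\tau_k})_k\|_{\rm rc}\le C.\tag{19}$$

**Step 3: the weighted norm.** Let $t\in J_k$ with $k\ge1$, and put $\sigma=\tau_{k-1}\le t/2$. Restarting the recursion at time $\sigma$ gives $H_tS=h_t+h_t'$, where
$$h_t=\sum_{\sigma\le s<t}f_sSQ^{t-1-s},\qquad h'_t=H_\sigma SQ^{t-\sigma}-f([\sigma,t))SQ^t.$$
Set $h_0=h_0'=0$. By (14), (17) and $\rho([\sigma,t))\le16$,
$$\rho_t^{-1/2}\|x^\top h_t'\Pi_b\|\le Cw_b(x)\sqrt\mu\,(1+\mu t)e^{-\mu t/4}\le C2^{-k/2}2^{-|k-b|/2}w_b(x).$$
So (18), with $\gamma_t=2^{-k/2}$, gives $\|h'\|_\rho\le C$.

For $h$, apply Lemma A.1 to
$$\phi_s^{(k)}=\rho_{\tau_{k+1}}^{-1/2}\,f_s\,\mathbf 1[s\in J_{k-1}\cup J_k],\qquad k\ge1.$$
Each time $s$ occurs for at most two values of $k$, and for these $\rho_s\le16\rho_{\tau_{k+1}}$ by (7). Hence $\|\phi\|_{\rm rc}\le\sqrt{32}$. For $t\in J_k$ we have $\psi_t^{(k)}=\rho_{\tau_{k+1}}^{-1/2}h_t$ and $\rho_t\ge\rho_{\tau_{k+1}}$. Therefore $\|h\|_\rho\le\|\psi\|_{\rm rc}\le C\Lambda$.

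Now $G=Rp+HS$ and $\Delta H=f-G-\Delta\tilde R$. With (15), we conclude that
$$\|G\|_\rho+\|\Delta H\|_\rho\le C\Lambda.\tag{20}$$

**Step 4: the variation norm.** Take a finite family of disjoint intervals $[u,v)$. We bound the rc norm of the increments $H_v-H_u$. The intervals with $u$ and $v$ in the same block have $\rho([u,v))\le8$. By (8) and (20), they contribute at most $C\Lambda$.

Among the remaining intervals, each block contains at most one left endpoint $u$ and at most one right endpoint $v$. Let $\mathcal T$ be any set with at most one time in each block. For $t\in\mathcal T\cap J_k$, write
$$H_t=H_{\tau_k}+(\Delta H)([\tau_k,t)).$$
Then (8), (19) and (20) give $\|(H_t)_{t\in\mathcal T}\|_{\rm rc}\le C\Lambda$. Applying this to both sets of endpoints shows that $\|\Delta H\|_V\le C\Lambda$.

Since $G=f-\Delta\tilde R-\Delta H$, we get $\|G\|_V\le C\Lambda$. Together with (20), this proves the lemma. ∎

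### A.4 Proof of Claim 4.5

Define the stopped weights $\bar A_i(t)=A_i(\min\{t,T\})$, and let $D_i=\bar A_i-O_i$. By (5),
$$\Delta D_i=(\Delta A_i)^{[T]}=-\tfrac1L\bar A_{L:i+1}^\top G^{[T]}\bar A_{i-1:1}^\top.\tag{21}$$
Property $\mathcal B(T)$ and Lemma 4.3 give $\|D_i\|_{\mathcal M},\|D_i^+\|_{\mathcal M}\le\theta/L$. We expand products, using $\|O_i\|=1$ and submultiplicativity:
$$\|\bar A_{j:i}-O_{j:i}\|_{\mathcal M}\le e^\theta-1\le2\theta,\qquad\|\bar A_{j:i}\|_{\mathcal M}\le1.02,\tag{22}$$
$$\Big\|\bar A_{j:i}-O_{j:i}-\sum_{k=i}^jO_{j:k+1}D_kO_{k-1:i}\Big\|_{\mathcal M}\le e^\theta-1-\theta\le\theta^2.\tag{23}$$
The same bounds hold with $\bar A^+,D^+$ in place of $\bar A,D$. So far only $\mathcal B(T)$ has been used.

The products in (6) turn out to differ from the identity by $O(\theta^2)$, because the end-to-end map is small. By (22) and $\|O_{L:1}\|\le\theta$, both $\bar A_{L:k+1}O_{k:1}$ and $O_{L:k}\bar A_{k-1:1}$ have multiplier norm at most $3\theta$. By (21),
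$$\Delta(O_{k:1}^\top D_k)=-\tfrac1L(\bar A_{L:k+1}O_{k:1})^\top G^{[T]}\bar A_{k-1:1}^\top,$$
$$\Delta(D_kO_{L:k}^\top)=-\tfrac1L\bar A_{L:k+1}^\top G^{[T]}(O_{L:k}\bar A_{k-1:1})^\top.$$
Under $\mathcal A(T)$, both sequences have $*$-norm at most $4\theta\epsilon/L$. Lemma 4.3 gives
$$\|O_{k:1}^\top D_k\|_{\mathcal M},\ \ \|D_kO_{L:k}^\top\|_{\mathcal M},\ \ \|D_k^+O_{L:k}^\top\|_{\mathcal M}\ \le\ 2\theta^2/L.\tag{24}$$

Let $B_i=\bar A^+_{L:i+1}\bar A_{L:i+1}^\top$ and $B_i'=\bar A_{i-1:1}^\top\bar A_{i-1:1}$. We claim that
$$\|B_i-I\|_{\mathcal M}\le10\theta^2,\qquad\|B_i'-I\|_{\mathcal M}\le10\theta^2.\tag{25}$$
The cases $B_L=I$ and $B_1'=I$ are trivial.

For $i\ge2$, put $O=O_{i-1:1}$ and $Z=\bar A_{i-1:1}-O$. Then $O^\top O=I$, so
$$B_i'-I=O^\top Z+Z^\top O+Z^\top Z.$$
The middle layers are square orthogonal matrices, so $O^\top O_{i-1:k+1}=O_{k:1}^\top$ for $1\le k<i$. Thus (23) and (24) give $\|O^\top Z\|_{\mathcal M}\le3\theta^2$, while (22) gives $\|Z^\top Z\|_{\mathcal M}\le4\theta^2$.

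For $i<L$, put instead $O=O_{L:i+1}$ and $Z=\bar A_{L:i+1}-O$. Then $OO^\top=I$, so
$$B_i-I=Z^+O^\top+OZ^\top+Z^+Z^\top.$$
Here $O_{k-1:i+1}O^\top=O_{L:k}^\top$ for $i<k\le L$. As before, the three terms have multiplier norms at most $3\theta^2$, $3\theta^2$ and $4\theta^2$. This proves (25).

By (6),
$$f^{[T]}=\frac1L\sum_i\big(G^{[T]}-B_iG^{[T]}B_i'\big).$$
Since $(1+10\theta^2)^2-1\le21\theta^2$, we obtain $\|f^{[T]}\|_*\le21\theta^2\epsilon$. The multiplier norm dominates the spectral norm at every time, so also $\|f_t\|_F\le21\theta^2\|G_t\|_F\le0.1\|G_t\|_F$ for $t<T$. ∎

### A.5 Proof of Claim 4.6

The solution of the recursion with initial value $E_0$ and forcing $f^{[T]}$ agrees with $E_t$ for all $t\le T$. Apply Lemma 4.4 to this solution and truncate. Using $\mathcal C(T)$ and (9),
$$\|G^{[T+1]}\|_*\le C_2\Big(\frac\epsilon{2C_2}+21\Lambda\theta^2\epsilon\Big)\le\epsilon.\qquad∎$$

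### A.6 Proof of Claim 4.7

The weights stopped at time $T$ agree with the true weights for all $t\le T$. Hence (5) gives
$$(\Delta A_i)^{[T+1]}=-\tfrac1L\bar A_{L:i+1}^\top G^{[T+1]}\bar A_{i-1:1}^\top.$$
By $\mathcal A(T+1)$ and (22), which requires only $\mathcal B(T)$, its $*$-norm is at most $1.02^2\epsilon/L\le2\epsilon/L$. ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 5.1(b)

Here $r=1$ and $S=\frac12$. Write $a=A_1\in\mathbb R^m$, $B=A_2$, $F=Ba$ and $e=A^*-F$, with subscripts now denoting time. The loss is proportional to $\|e\|^2$. By (5),
$$a^+=a+\tfrac14B^\top e,\qquad B^+=B+\tfrac14ea^\top,$$
$$e^+=e-\tfrac14\big(BB^\top+\|a\|^2I\big)e-\tfrac1{16}(F^\top e)\,e.\tag{26}$$
Initially $\|a_0\|=1$ and $B_0B_0^\top=I$.

**Large targets.** If $m\le d_y\|W^*\|^2/200$, then $\|A^*\|>14$, and so $R=\|e_0\|>13$. By symmetry, $F_0^\top A^*\le0$ with probability at least $1/2$. On this event $s=F_0^\top e_0\le0$, and (26) gives
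$$e_1=\beta e_0,\qquad\beta=\tfrac12-\tfrac s{16}\ge\tfrac12.$$
If $\beta\ge1$, then $\ell(1)\ge\ell(0)>0$ and we are done.

Otherwise $-8<s\le0$. With $u=e_0/R$, direct expansion gives
$$\|a_1\|^2=\|B_1^\top u\|^2=1+\frac s2+\frac{R^2}{16},\qquad F_1^\top e_1=\beta\big(s+(1-\beta)R^2\big)\ge-8.$$
Substituting into (26), we get $u^\top e_2\le\beta R\,(3-R^2/32)\le-R$. Hence $\ell(2)\ge\ell(0)>0$.

**Zero target.** Suppose $A^*=0$, and write $F_0=\varphi_0u$ with $\|u\|=1$ and $\varphi_0=\|F_0\|$. By induction,
$$F_t=\varphi_tu,\qquad\|a_t\|^2=\nu_t,\qquad B_tB_t^\top u=\nu_tu,$$
where $\nu_0=1$ and
$$\varphi^+=\varphi\Big(1-\frac\nu2+\frac{\varphi^2}{16}\Big),\qquad\nu^+=\nu-\frac{\varphi^2}2+\frac{\nu\varphi^2}{16}.$$
This recursion does not depend on $m$, $d_x$ or $d_y$.

If $\varphi_0=1$, then $\nu_t=\varphi_t$ and $\varphi_{t+1}=\varphi_t(1-\varphi_t/4)^2$. This sequence is positive and tends to zero, so $\varphi_{t+1}/\varphi_t\to1$. Therefore $\varphi_{t_0}^2>(3/4)^{t_0}\varphi_0^2$ for some universal $t_0$.

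By continuity, the same inequality holds for all $\varphi_0\in[1-s_0^2/2,1]$, for some universal $s_0\in(0,1]$. Since $\xi\le\varphi_0\le1$, inequality (10) shows that this range has probability at least $(s_0/3)^m\ge e^{-Cm}$. ∎
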